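# A Short Proof of Concentration in Simulated Evolution Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** François proved that his simulated evolution algorithms concentrate on the global minimum of a cost function as the temperature vanishes. A short, self-contained proof is given here. The setting is the original one: a finite search space, a unique minimal point, at least two individuals and, when the mutation rate depends on the cost, a parameter $\lambda$ exceeding the largest cost. Concentration follows from a single identity: at equilibrium, the optimum enters the population as often as it leaves. This gives an explicit bound at every temperature, without large deviations theory. The formulation of the theorem in terms of virtual energy is obtained directly from the definition, by a count.

## 1. Introduction

An evolutionary algorithm that may discard its best solution is not certain to settle on a global minimum. François [5] introduced a family of such algorithms and proved that they do settle there when mutations are rare. Informally, each generation is produced as follows.

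- Every individual decides at random whether to mutate.
- An individual that does not mutate becomes a copy of the best current solution.
- An individual that mutates is redrawn from outside the current population.

The analysis in [5], like the related work in [2, 6], rests on the Freidlin–Wentzell theory [7]. Transition probabilities are replaced by communication costs, and these define a virtual energy through a minimization over graphs. A lemma on the modification of graphs locates the minimum of this energy. The Freidlin–Wentzell theorem then carries the result back to the stationary distribution.

We show that this detour is unnecessary. It is enough to ask whether the optimum is present in the population. One mutation can bring it in, whereas the whole population must mutate at once to remove it. At equilibrium, arrivals and departures are equally frequent, so the optimum is rarely absent. The main theorem of [5] (Theorem 3.2 there) is phrased in terms of the virtual energy, and we prove that statement too. Neither proof uses a lemma from [5] or any result from [7].

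The ingredients have precedents. The contrast between one mutation and $n$ mutations is already in [5]. The closest general result is Ellison's radius–coradius theorem [4], which compares the costs of leaving and of reaching a set by means of expected waiting times. Betz and Le Roux [1] avoid graphs through an identity for hitting probabilities. The balance of flows across a cut is classical [8], and, to our recollection, the probabilities of gaining and losing an optimal individual are also compared in [9]. Charging each vertex for its cheapest outgoing edge is the first step of Edmonds' branching algorithm [3]; see [10] for the link between branchings and Ellison's test. Our contribution is the observation that, for these algorithms, one cut and one generation suffice.

## 2. The Markov chain model

Let $E$ be a set of $N<\infty$ points and let $f$ be a cost function on $E$ with a unique minimal point $a^*$. A population is an element $x=(x_1,\dots,x_n)$ of $X=E^n$, where $n\ge 2$. We write $[x]=\{x_1,\dots,x_n\}$, and $x_*$ for the point of $[x]$ of lowest cost. (In [5], $f$ is one-to-one; here ties may be broken by any fixed rule.) The uniform population $(a,\dots,a)$ is written $(a)$.

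Fix a temperature $\epsilon>0$. Given $X_t=x$, the coordinates $y_i$ of $X_{t+1}$ are drawn independently. Coordinate $i$ *mutates* with probability
$$
\exp(-c(x_*)/\epsilon), \tag{2.1}
$$
and otherwise $y_i=x_*$. The algorithms of [5] differ in the function $c$ and in the way a mutant is drawn.

**Algorithm 1.** Here $c\equiv1$, and a mutant is uniform on $E\setminus[x]$.

**Algorithm 2.** Here $c\equiv1$. A uniform proposal $z\in E\setminus[x]$ is accepted as $y_i$ with probability $\exp(-(f(z)-f(x_i))^+/\epsilon)$. Proposals are repeated until one is accepted.

**Algorithm 3.** Here $c(a)=\lambda-f(a)$ with $\lambda>f_{\max}=\max_E f$, and mutants are drawn as in Algorithm 1.

**Algorithm 4.** The function $c$ is that of Algorithm 3, and mutants are drawn as in Algorithm 2.

If $[x]=E$, which can happen only when $N\le n$, there is no mutant to draw and we put $y_i=x_*$. The chain can move from any $x$ to $(x_*)$, and from there to any population. It therefore has a unique stationary distribution $\pi_\epsilon$.

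In all four algorithms,
$$
0<c(a)\le c(a^*)\qquad\text{for all } a\in E. \tag{2.2}
$$
Hence the mutation probability is always at least
$$
p=\exp(-c(a^*)/\epsilon).
$$
Two facts can be read off the rules.

- **Loss.** If $a^*\in[x]$, then $x_*=a^*$. Each coordinate of the next generation equals $a^*$ unless it mutates, which it does with probability $p$.
- **Gain.** If $a^*\notin[x]$, then $y_1=a^*$ with probability at least $p/N$. Indeed, the first coordinate mutates with probability at least $p$, its first proposal is $a^*$ with probability at least $1/N$, and this proposal is never rejected.

## 3. The flow balance perspective

We first recall the virtual energy, which is needed only for part (ii) of the theorem. If each $y_i$ either equals $x_*$ or lies outside $[x]$, the one-step cost from $x$ to $y$ is
$$
C(x,y)=\sum_{i\,:\,y_i\ne x_*}\bigl(c(x_*)+h_i\bigr). \tag{3.3}
$$
Here $h_i=0$ in Algorithms 1 and 3, and $h_i=(f(y_i)-f(x_i))^+$ in Algorithms 2 and 4. All other transitions are impossible and have infinite cost. For Algorithms 1 to 3, these are the costs (2.8)–(2.10) of [5]. We use only that $h_i\ge0$, with equality when $y_i=a^*$.

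The attractors of the mutation-free map $x\mapsto(x_*)$ are the uniform populations, which we index by $E$. Let $V(a,b)$ be the least total cost of a path in $X$ from $(a)$ to $(b)$. A *$b$-graph* is a directed graph on $E$ without cycles in which $b$ has no outgoing edge and every other point has exactly one. The virtual energy is
$$
W(b)=\min_{g\text{ a }b\text{-graph}}\ \sum_{(a\to a')\in g}V(a,a'), \tag{3.4}
$$
and $\mathcal W^*$ is the set of uniform populations $(b)$ for which $W(b)$ is minimal.

**Theorem 3.1. (Concentration on $a^*$).** *Let $f$ have a unique minimal point $a^*$ on the finite set $E$, and let $n\ge2$. Consider any of Algorithms 1 to 4, with $\lambda>f_{\max}$ in Algorithms 3 and 4.*

*(i) For every $\epsilon>0$,*
$$
\pi_\epsilon\bigl((a^*)\bigr)\ \ge\ 1-Np^{\,n-1}-np. \tag{3.5}
$$
*In particular, $\pi_\epsilon((a^*))\to1$ exponentially fast in $1/\epsilon$ as $\epsilon\to0$.*

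*(ii) For every $b\ne a^*$,*
$$
W(b)-W(a^*)\ \ge\ n\,c(a^*)-c(b)\ >\ 0. \tag{3.6}
$$
*In particular, $\mathcal W^*=\{(a^*)\}$.*

*Proof.* (i) Let $X_0$, and hence $X_1$, have law $\pi_\epsilon$. The events $\{a^*\notin[X_0]\}$ and $\{a^*\notin[X_1]\}$ have the same probability $u$. Removing their intersection from both gives the equality in
$$
u\,\frac pN\ \le\ \mathrm P\bigl(a^*\notin[X_0],\ a^*\in[X_1]\bigr)\ =\ \mathrm P\bigl(a^*\in[X_0],\ a^*\notin[X_1]\bigr)\ \le\ p^n. \tag{3.7}
$$
The two inequalities are Gain and Loss. Thus $u\le Np^{n-1}$. By Loss again, $\mathrm P(X_1\ne(a^*))\le u+np$, which is (3.5).

(ii) A step that leaves $(a)$ costs at least $c(a)$, so $V(a,a')\ge c(a)$ for $a'\neq a$. Equality holds for $a'=a^*$, by the path $(a)\to(a^*,a,\dots,a)\to(a^*)$. A path from $(a^*)$ to another uniform population has a step at which $a^*$ disappears. All $n$ terms of (3.3) are present at that step, so $V(a^*,a')\ge n\,c(a^*)$ for $a'\ne a^*$.

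A $b$-graph has one edge out of each point other than $b$, and the edges $a\to a^*$ with $a\ne a^*$ form an $a^*$-graph. Therefore
$$
W(b)\ \ge\ n\,c(a^*)+\sum_{a\ne a^*,\,b}c(a),\qquad W(a^*)\ \le\ \sum_{a\ne a^*}c(a).
$$
Subtracting gives the first inequality in (3.6). The second follows from (2.2) and $n\ge2$. ■

### Comments

1. The two parts are proved independently, and the main simplification is in part (i). It establishes concentration without any of the objects $C$, $V$ and $W$. Part (ii) recovers the literal statement of [5], with a sum in place of the graph modification lemma.

2. Stationarity is not essential. For any initial population, Gain and Loss show that $u_t=\mathrm P(a^*\notin[X_t])$ satisfies $u_{t+1}\le(1-p/N)u_t+p^n$. Iterating this and applying Loss once more gives
$$
\mathrm P\bigl(X_{t+1}\ne(a^*)\bigr)\ \le\ (1-p/N)^t+Np^{\,n-1}+np\qquad(t\ge0). \tag{3.8}
$$

3. In Algorithms 2 and 4, repeating proposals until acceptance normalizes the law of a mutant. The exact exponential rate of a transition is therefore given by (3.3) with $\min_{z\notin[x]}(f(z)-f(x_i))^+$ subtracted from $h_i$, a term that is absent from formula (2.9) of [5]. The corrected $h_i$ is still nonnegative and still vanishes when $y_i=a^*$. So part (ii) holds for both versions of the cost. Part (i) concerns the chain itself and is unaffected.

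## 4. Conclusion

For these algorithms, concentration on the optimum reduces to the single line (3.7). The optimum is found with probability at least $p/N$ per generation and lost with probability at most $p^n$, so two individuals are enough. The same comparison identifies the minimum of the virtual energy and gives a bound at finite time and fixed temperature. The argument uses the fact that one mutation can reach the optimum from any population that lacks it. We make no claim about variants in which mutations follow the edges of a graph, such as those of [6].

## References

[1] V. Betz and S. Le Roux, "Stable States of Perturbed Markov Chains," arXiv:1508.05299 (2015).

[2] R. Cerf, "The Dynamics of Mutation Selection Algorithms with Large Population Sizes," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **32** (1996) 455–508.

[3] J. Edmonds, "Optimum Branchings," *Journal of Research of the National Bureau of Standards*, **71B** (1967) 233–240.

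[4] G. Ellison, "Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution," *Review of Economic Studies*, **67** (2000) 17–45.

[5] O. François, "Convergence in Simulated Evolution Algorithms," *Complex Systems*, **10** (1996) 311–319.

[6] O. François, "Global Optimization with Exploration/Selection Algorithms and Simulated Annealing," *Annals of Applied Probability*, **12** (2002) 248–271.

[7] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer-Verlag, New York, 1984).

[8] F. P. Kelly, *Reversibility and Stochastic Networks* (Wiley, Chichester, 1979).

[9] K.-S. Leung, Q.-H. Duan, Z.-B. Xu, and C. K. Wong, "A New Model of Simulated Evolutionary Computation: Convergence Analysis and Specifications," *IEEE Transactions on Evolutionary Computation*, **5** (2001) 3–16.

[10] K. Rozen, "A 'Dual'-Improved Shortcut to the Long Run," Cowles Foundation Discussion Paper 1643 (Yale University, 2008).
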